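# The Worst-Case Saturation Depth of Bounded Polynomial Systems Is a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to prove a polynomial inequality is to write it, modulo the assumed equations, as a non-negative combination of products of the assumed inequalities. Tools cap the number of factors at a *saturation depth*. We determine how large this depth must be for *bounded* systems, whose linear assumptions define a non-empty polytope. With $r$ inequalities, a tower of $O(r)$ exponentials in the input size captures everything derivable at any depth. A tower of height $\Omega(r)$ is necessary in the worst case, already for box constraints together with bilinear ones. Deciding whether such a certificate (a Krivine–Handelman certificate) exists for a bounded system is TOWER-complete. For derivable equations, the same results hold without boundedness. The blow-up requires non-linear assumptions: on a polytope, a fixed number of exponentials suffices.

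## 1 Introduction

This paper studies the *saturation-depth problem*:

> **Given** polynomial assumptions $p_1=\dots=p_m=0$ and $q_1\ge0,\dots,q_r\ge0$, and a goal $f\ge0$, all with rational coefficients,
>
> 1. (Derivability) **decide** whether $f$ is, modulo $\langle p_1,\dots,p_m\rangle$, a non-negative combination of products of the $q_i$;
> 2. (Depth) if so, **bound** the number of factors these products need.

The problem arises in the work of Cyphert, Feldman, Kincaid and Reps [5] on symbolic bounds. They build a cone of polynomials from products of at most $N$ assumptions, and find the best bound on a term that this cone implies. Their optimality guarantee is therefore relative to $N$. They ask experimentally which depth suffices, and find that $N=3$ works well on their benchmarks. To make the guarantee independent of $N$, one must know when further products stop helping.

The same certificates underlie the theorems of Krivine [13] and Handelman [9], and linear-programming hierarchies in the style of Sherali and Adams [24]. For goals that are strictly positive on a compact set, the depth can be bounded in terms of the positivity margin [10, 19]. A *tight* bound has margin zero, and these estimates then give no information.

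We show that the worst case is non-elementary, although the *truth* of the goal can be decided in exponential time [1]. The upper bounds for inequalities below concern bounded systems. We do not treat disjunctive assumptions.

**Contributions.**

1. Systems of $O(k)$ box and bilinear inequalities with a derivable linear goal that needs depth greater than $\mathrm{tower}(k)$ (§4).
2. A degree bound for finding all terms that occur in the non-negative elements of a polynomial module (§5).
3. A matching depth bound, a tower of height $O(r)$, and TOWER-completeness of derivability for bounded systems (§6.1).
4. The same results for derivable equations of arbitrary systems (§6.2).
5. An elementary depth bound for bounded systems whose assumptions are all linear (§6.3).

Related work is in §7. All proofs are in the appendices.

## 2 Overview

Assume $x\ge0$, $y\ge0$ and $x^2-xy+y^2=0$. The bound $x^3\le0$ is derivable at depth 3, because
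$$-x^3=y^3-(x+y)(x^2-xy+y^2).$$
The equivalent bound $x\le0$ is derivable at no depth, as one sees by comparing linear terms. Derivability thus depends on *which monomials* occur in a relation with non-negative coefficients. Both halves of the paper concern this set of monomials.

**Why the depth can be large.** Linear equations between multipliers can turn an exponent into a coefficient: modulo $y-2z$, we have $y^B\equiv2^Bz^B$. They can also turn a coefficient into an exponent. Suppose $p$ and $p'$ are forms of degree $n$ with non-negative coefficients, and $p-p'=(y-2z)d$. Differentiating shows that
$$yd\le np\quad\text{at }(y,z)=(2,1).$$
If other equations force $yd=2^Bp\neq0$ at that point, then $n\ge2^B$.

We chain these two conversions $k$ times. The obstacle is that any solution can be multiplied by a monomial, so homogeneous equations cannot fix an exponent. We therefore attach a counter program that forces some monomial to occur with degrees *at most* the intended ones. At such a monomial the inequality above has no slack, and every conversion is exact.

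**Why it cannot be larger.** Once a monomial occurs in a non-negative relation, the signs of all its multiples stop mattering: we can add multiples of that relation to repair them. We find such relations by inverting one variable at a time. Only a finite box of exponents is then undecided, and it can be settled over Laurent polynomials. Each variable costs a fixed number of exponentials.

## 3 Background

Put $\exp_0(L)=L$, $\exp_{k+1}(L)=2^{\exp_k(L)}$ and $\mathrm{tower}(k)=\exp_k(1)$. A quantity is *elementary* in $L$ if it is at most $\exp_c(L)$ for an absolute constant $c$. TOWER is the class of problems decidable in time $\mathrm{tower}(e(n))$ for some elementary $e$. Hardness refers to elementary many-one reductions, and it excludes elementary algorithms [21].

Rational polynomial data have *size* at most $L\ge2$ if $L$ bounds the degrees, the bit lengths, and the numbers of variables, coordinates and polynomials. The degree of a Laurent monomial is the sum of the absolute values of its exponents. Modules have real coefficients and rational generators. We write $\Delta$ for the standard simplex of the relevant dimension.

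### 3.1 Cones and Depth

**Definition 3.1.** A *system* consists of equations $p_j=0$ and inequalities $q_i\ge0$ over $\mathbb Q[x]$. With $I=\langle p_1,\dots,p_m\rangle\subseteq\mathbb R[x]$, its cone of depth $N$ is
$$C_N=I+\sum_{|\beta|\le N}\mathbb R_{\ge0}\,q^\beta .$$
A polynomial is *derivable* if it lies in $C_\infty=\bigcup_NC_N$. The system is *bounded* if its linear members define a non-empty polytope.

**Lemma 3.2.** *A bounded system of size $L$ with $r$ inequalities can be replaced by one of elementary size with $r+1$ inequalities whose left-hand sides sum to $1$. The cone $C_\infty$ is unchanged, the new $C_N$ lies in the old $C_{LN}$, and linear systems remain linear.*

We call the resulting system *normalized*.

On a conjunction of polynomial constraints, the procedure of [5] has one further way to enlarge its cone. If $\pi$ is a product of at most $N$ assumptions and $-\pi$ is in the current cone, it adds $\pi$ to the ideal, and repeats. This *promotion* saves at most a fixed number of exponentials.

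**Lemma 3.3.** *Let a system have size $L$, and suppose each variable $x_j$ has a constant $c_j$ with $x_j+c_j\in C_1$. A polynomial of degree at most $L$ obtained at depth $N$ with promotion lies in $C_{N'}$, with $N'$ elementary in $L+N$.*

### 3.2 Effective Algebra

We use four standard facts. In the first two, the input has size $L$.

**(F1)** Intersections, saturations and preimages of submodules have generators of elementary size. Preimages may be taken under maps that substitute polynomials for variables and vectors for basis vectors. If a given vector has a preimage modulo a given submodule, it has one of elementary size. A real vector of degree $D$ in a submodule is a combination of the generators with multipliers of degree elementary in $L+D$. These are consequences of [7, 11]. They extend to Laurent polynomials by adjoining inverses.

For $v\in\mathbb R^n$ and $\alpha\in\mathbb R^s$, give $z^me_i$ the *weight* $\langle v,m\rangle-\alpha_i$. Let $\mathrm{in}_{v,\alpha}(g)$ be the part of $g$ of greatest weight.

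**(F2)** Every submodule $M\subseteq\mathbb R[z^{\pm1}]^s$ has a finite subset $\mathcal B$ of elementary degree with the following property. For all $(v,\alpha)$ and $g\in M$, the vector $\mathrm{in}_{v,\alpha}(g)$ lies in the module generated by the $\mathrm{in}_{v,\alpha}(b)$, $b\in\mathcal B$. One takes a universal Gröbner basis of the homogenization [25, Ch. 1]. The degree bound of [7] holds for every term order.

**(F3)** Let a subset of $\mathbb R$ be defined by a first-order formula of quantifier depth $n$. Suppose its polynomials have degree at most $d$ and integer coefficients bounded by $H\ge2$. Then the non-zero boundary points of the set have absolute value between $H^{-e}$ and $H^e$. Here $e$ is elementary in $n+d$ and independent of the number of polynomials [1, Ch. 14].

**(F4)** Let $h$ be a real form of degree $d$, with coefficients bounded by $H$ and $h\ge\varepsilon>0$ on $\Delta$. All coefficients of $(\sum y_i)^\nu h$ are positive once $\nu>d^2H/\varepsilon$ [19].

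## 4 Lower Bound

Fix $k\ge1$ and pairs of variables $(y_0,z_0),\dots,(y_k,z_k)$. The *level* of a monomial is the vector of its total degrees in each pair. Let $p_n$ be the part of a power series $p$ at level $n$. Put $B_i=\mathrm{tower}(i)$ and $B=(B_0,\dots,B_k)$. Levels are compared componentwise.

### 4.1 Rulers

A *network* is a finite set of homogeneous linear equations whose coefficients are integer polynomials in $y,z$ of degree at most one. A *solution* assigns to each unknown a formal power series with non-negative coefficients.

Congruences modulo linear forms can be expressed in networks. For example, $p\equiv p'\pmod\ell$ stands for $p-p'=\ell(c-c')$ with fresh unknowns $c,c'$.

**Definition 4.1.** The network $\mathrm{Ruler}_0(p,p')$ is $p=y_0c$, $p'=2z_0c$. The network $\mathrm{Ruler}_{i+1}(p,p')$ has fresh unknowns $d,\tilde p,\tilde p'$. It consists of $\mathrm{Ruler}_i(\tilde p,\tilde p')$ and
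$$\begin{aligned}
p-p'&=(y_{i+1}-2z_{i+1})\,d,\\
\tilde p&\equiv p&&\bmod\ (y_i-z_i),\\
\tilde p'&\equiv y_{i+1}d&&\bmod\ (y_i-z_i,\ y_{i+1}-2z_{i+1}).
\end{aligned}$$

Thus $\mathrm{Ruler}_i$ has $O(i+1)$ equations and unknowns. At levels up to $B$, it tests divisibility by $y_i^{B_i}$.

**Lemma 4.2.**

1. *In a solution of $\mathrm{Ruler}_i(p,p')$, suppose $n\le B$ and $p_n\ne0$. Then $p_n=y_i^{B_i}c$ and $p'_n=(2z_i)^{B_i}c$ for some polynomial $c$.*
2. *If $p$ is a monomial of level $B$ divisible by $y_i^{B_i}$, there is a polynomial solution with $p'=(2z_i/y_i)^{B_i}p$.*

### 4.2 Counter Programs

A *counter program* is a finite directed graph with a start state and an accepting state. Each edge $\tau$ takes $m_\tau^-$ and gives $m_\tau^+$, each of which is $1$ or a variable. A configuration is a state together with a monomial. An edge changes the monomial from $m\,m_\tau^-$ to $m\,m_\tau^+$.

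Some edges are *$i$-tests*. They have $m^\pm_\tau=1$ and are enabled only when $y_i^{B_i}$ divides the monomial. Runs begin in the start state with monomial $1$. A program is *tame* if every run is finite and stays at levels $\le B$.

The network of a program has unknowns $a_{\rm in}$, $a_{\rm out}$ and one $a_\tau$ per edge. Each state $S$ contributes the equation
$$[S\text{ is the start}]\,a_{\rm in}+\sum_{\tau\text{ into }S}m^+_\tau a_\tau=[S\text{ accepts}]\,a_{\rm out}+\sum_{\tau\text{ out of }S}m^-_\tau a_\tau .$$
Each $i$-test $\tau$ contributes $\mathrm{Ruler}_i(a_\tau,a'_\tau)$, with $a'_\tau$ fresh.

### 4.3 From Programs to Cones

Write the network as $\sum_jA_{lj}a_j=0$, and introduce a variable $w_l$ for each equation $l$. The *system of the program* is
$$0\le y_i\le1,\qquad 0\le z_i\le1,\qquad -1\le w_l\le1,\qquad g_j:=\sum_lA_{lj}(y,z)\,w_l\ge0 .$$
It is bounded, and each $g_j$ is affine in $(y,z)$ and linear in $w$. We number the start equation $0$, so that $g_{\rm in}=w_0$.

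**Proposition 4.3.** *Consider the system of a tame program.*

1. *If some accepting run takes all its tests at level $B$, then $-w_0\in C_\infty$.*
2. *If $-w_0\in C_N$, there is an accepting run. If, moreover, every accepting run takes a $k$-test, then $N>B_k$.*

The required programs start with the classical doubling loop [12], repeated $k$ times.

**Lemma 4.4.** *There is a tame program with $O(k)$ edges and no tests that has an accepting run ending at level $B$, with a monomial divisible by $y_{k-1}^{B_{k-1}}y_k^{B_k}$.*

**Theorem 4.5.** *For every $k\ge1$ there is a bounded system with $O(k)$ variables and inequalities, and no equations, such that*
$$-w_0\in C_\infty\setminus C_{\mathrm{tower}(k)}.$$
*Its inequalities are box constraints and bilinear constraints, with coefficients in $\{0,\pm1,\pm2\}$.*

**Theorem 4.6.** *Derivability of a linear goal from box and bilinear constraints is TOWER-hard.*

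For symbolic-bound synthesis, this means that the best derivable bound can still improve after a non-elementary depth.

**Corollary 4.7.** *There are $O(k)$ inequalities of degree at most two, a variable $v$ and a quadratic term $t$ with the following properties. The bound $t\le v$ is derivable at depth $2$, and $t\le0$ is derivable, but no constant bound is derivable at depth $\mathrm{tower}(k)$. With promotion, the last statement holds at depth $\mathrm{tower}(k-O(1))$.*

## 5 Positive Supports

Let $M$ be a submodule of $\mathbb R[y_1,\dots,y_r,z_1^{\pm1},\dots,z_n^{\pm1}]^s$. A *term* is a monomial times a basis vector. A vector is *non-negative* if all its coefficients are.

**Definition 5.1.** The *positive support* $U(M)$ is the set of terms that occur in some non-negative element of $M$. A *witness* is a non-negative $g\in M$ such that every term of $U(M)$ is a monomial multiple of a term of $g$.

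The set $U(M)$ is closed under multiplication by monomials, and witnesses exist by Dickson's lemma. Our goal is to bound their degree.

### 5.1 Two Ways to Obtain Positive Coefficients

**Lemma 5.2 (Absorption).** *Let $g$ be non-negative. Suppose every term with a negative coefficient in $f$ is a multiple of a term of $g$. Then there is a non-negative $h$ of degree at most $\deg f+\deg g$ such that $f+hg$ is non-negative and contains all terms of $g$. Consequently $U(M+\langle U(M)\rangle)=U(M)$.*

**Lemma 5.3.** *Let $f_0+M\subseteq\mathbb R[y]^s$ be a coset given by data of size $L$. Suppose that for each $\xi\in\Delta$, some member has all coordinates positive at $\xi$. Then some member is congruent, modulo $1-\sum y_i$, to a vector of forms of one elementary degree with all coefficients positive. If $f_0=0$ and $M$ is graded, this vector lies in $M$.*

### 5.2 Laurent Polynomials

Over Laurent polynomials, $U(M)$ records only which coordinates can be non-zero. Einsiedler, Mouat and Tuncel [8] characterize this through initial modules. We need a degree bound, so we first replace the Newton polytopes of an unknown solution by small ones.

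A *shape* $E$ is a tuple of non-empty finite sets $E_1,\dots,E_s\subseteq\mathbb Q^n$. Put $h_E(v)=(\max_{m\in E_i}\langle v,m\rangle)_i$. A *difference form* is a function $(v,\alpha)\mapsto\langle v,\delta\rangle+\alpha_i-\alpha_j$.

A set $\mathcal C\subseteq\mathbb R^n\times\mathbb R^s$ is *admissible* for a finite set $\mathcal F$ of difference forms if two conditions hold:

- membership in $\mathcal C$ depends only on the signs of the forms in $\mathcal F$;
- for each $v$, the set $\{\alpha:(v,\alpha)\in\mathcal C\}$ is closed under componentwise maximum.

**Lemma 5.4.** *Let $\mathcal C$ be admissible for forms with $\delta\in\mathbb Z^n$ and $\|\delta\|\le D$. Suppose $\mathcal C$ contains the graph of $h_{E^0}$ for some shape $E^0$. Then it contains the graph of $h_E$ for a shape whose points lie in $s^{-n}\mathbb Z^n$ and have norm elementary in $n+s+D$.*

Given a small shape, a change of variables reduces the problem to Lemma 5.3.

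**Theorem 5.5.** *A submodule of $\mathbb R[z^{\pm1}]^s$ of size $L$ has a witness of degree elementary in $L$.*

### 5.3 Polynomials

Each variable that is not inverted costs one further application of Theorem 5.5.

**Theorem 5.6.** *A submodule of $\mathbb R[y_1,\dots,y_r,z^{\pm1}]^s$ of size $L$ has a witness of degree at most $\exp_{c(r+1)}(L)$, for an absolute constant $c$.*

## 6 Upper Bounds

In this section, $L$ bounds the size of the system together with the goal $f$. The letter $c$ denotes an absolute constant.

### 6.1 Bounded Systems

It is enough to find a small set of products whose multipliers can be made positive point by point.

**Lemma 6.1.** *Let the system be normalized, and let $\mathcal E$ be a set of exponents of degree at most $D$. Suppose that for every $\xi\in\Delta$ there is a representation*
$$f\equiv\sum_{\beta\in\mathcal E}h_\beta(q)\,q^\beta\pmod I$$
*with all $h_\beta(\xi)>0$. Then $f\in C_N$ for some $N$ elementary in $L+D$.*

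Theorem 5.6 supplies such a set for every derivable goal.

**Theorem 6.2.** *For a bounded system with $r$ inequalities, $f\in C_\infty$ if and only if $f\in C_N$ for $N=\exp_{c(r+1)}(L)$.*

By Theorem 4.5, the height of this tower is optimal up to a constant factor.

**Corollary 6.3.** *Derivability from bounded systems is TOWER-complete. It is elementary when the number of inequalities is fixed.*

### 6.2 Equations

An equation $f=0$ is *derivable* if both $f$ and $-f$ are. Here boundedness is not needed.

**Theorem 6.4.** *For any system with $r$ inequalities, a derivable equation $f=0$ is derivable at depth $\exp_{c(r+1)}(L)$. Derivability of equations is TOWER-complete.*

### 6.3 Linear Assumptions

Linear constraints that vanish at a point are homogeneous in coordinates centered there. This grading separates the degrees in a certificate, and rules out the growth exploited in §4.

**Theorem 6.5.** *Suppose all assumptions are linear and define a non-empty polytope. Then $f\in C_\infty$ if and only if $f\in C_N$ for $N=\exp_c(L)$. The goal $f$ may be non-linear and may vanish on the polytope.*

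## 7 Related Work

**Saturation.** The cone $C_N$ and the question of which depth suffices come from [5]. Our hard instances are artificial, and are consistent with the small depths observed there.

**Positivstellensätze.** Degree bounds for strictly positive goals appear in [19] and, for general constraints, in [10]. Goals with zeros are treated on the simplex in [4], and in Archimedean semirings by Schweighofer [23] and by Burgdorf, Scheiderer and Schweighofer [3]. Lemma 6.1 is a quantitative form of the membership criterion in [23]. That criterion starts from a suitable set of products, and Theorem 5.6 bounds the set one must consider.

With sums of squares and denominators, certificates of elementary degree always exist [16]. Theorem 4.5 shows that this fails for product certificates, even for goals that have one.

**Hardness.** Ideal membership is EXPSPACE-hard [17]. Vargas [26] shows that finite convergence of Lasserre's semidefinite hierarchy is NP-hard to decide. We know of no earlier non-elementary lower bound for product certificates on bounded systems.

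**Positive elements of modules.** The use of initial modules in §5.2, and the gluing of local solutions by distant translates, follow [8] and its extension by Dong [6]. These works give decision procedures over Laurent polynomials. That case is elementary by Theorem 5.5, so the tower comes from the inability to divide by monomials.

**Counter systems.** The induction in Theorem 5.6 is modeled on Rackoff's [20]. Nested zero tests with complementary counters are due to Lipton [15]. Forcing a lossy computation to be exact by leaving it no slack is a device we take from [22]. Lazić and Schmitz [14] obtain TOWER-hardness from branching counter systems. In our rulers, the exponential step comes instead from real coefficients and a derivative.

## A Proofs for Section 3

**Proof of Lemma 3.2.** Farkas' lemma and Cramer's rule give a constant $b>0$ of elementary size with $b\pm x_j\in C_1$ for all $j$. The identity
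$$bb'\pm hh'=\tfrac12(b+h)(b'\pm h')+\tfrac12(b-h)(b'\mp h')$$
then gives $b^e\pm m\in C_e$ for every monomial $m$ of degree $e$. Hence $1-\eta\sum q_i\in C_L$ for a rational $\eta>0$ of elementary size. Take this polynomial and the $\eta q_i$ as the new inequalities. ∎

**Proof of Lemma 3.3.** Expanding in the $x_j+c_j$ writes any polynomial of degree $e$ as a difference of two members of $C_e$.

When the goal or a negated product enters the cone, it is a member of $C_N$ plus a sum $\sum h_j\pi_j$ over products promoted earlier. By (F1), we may take $\deg h_j\le e$, for a single $e$ elementary in $L+N$. Write
$$h_j\pi_j=h_j^+\pi_j+h_j^-(-\pi_j),\qquad h_j^\pm\in C_e .$$
Thus each promotion raises the required depth by at most $e+N$. There are at most $(r+1)^N$ promotions. ∎

## B Proofs for Section 4

**Proof of Lemma 4.2.** Both claims are immediate for $i=0$. For the step, write $Y=y_{i+1}$, $Z=z_{i+1}$ and $b=B_{i+1}=2^{B_i}$.

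(1) All moduli are homogeneous for the level grading, so the congruences hold level by level. Also $p_n-p'_n=(Y-2Z)d^*$ for a component $d^*$ of $d$, possibly zero.

Let $\mathrm{ev}$ set $Y=2$ and all other variables to $1$. It annihilates both moduli. Hence $\mathrm{ev}(\tilde p_n)=\mathrm{ev}(p_n)>0$, and the induction hypothesis applies to $\tilde p_n$. It gives
$$\mathrm{ev}(Yd^*)=\mathrm{ev}(\tilde p'_n)=2^{B_i}\,\mathrm{ev}(\tilde p_n)=b\,\mathrm{ev}(p_n).$$
Apply $Y\partial_Y$ to $p_n-p'_n=(Y-2Z)d^*$ and evaluate:
$$\mathrm{ev}(Y\partial_Yp_n)=\mathrm{ev}(Y\partial_Yp'_n)+b\,\mathrm{ev}(p_n).$$
All coefficients are non-negative, and every exponent of $Y$ is at most $n_{i+1}\le b$. So the left side is at most $b\,\mathrm{ev}(p_n)$, while the right side is at least that.

It follows that every monomial of $p_n$ has $Y$-exponent $b$, that $n_{i+1}=b$, and that $Y$ does not occur in $p'_n$. Thus $p_n=Y^bc$ and $p'_n=Z^bc'$, with $c,c'$ free of $Y$ and $Z$. Substituting $Y=2Z$ gives $c'=2^bc$.

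(2) Write $p=Y^bc$ and take $d=c\sum_{j<b}Y^j(2Z)^{b-1-j}$. The first equation holds, and $Yd\equiv bp$ modulo $Y-2Z$.

Let $\tilde p$ be $p$ with $z_i$ replaced by $y_i$. It has level $B$ and is divisible by $y_i^{B_i}$. The induction hypothesis solves the inner ruler with $\tilde p'\equiv2^{B_i}p=bp$ modulo $y_i-z_i$. Both congruences therefore hold. Their quotients are polynomials, hence differences of non-negative polynomials. ∎

**Proof of Proposition 4.3.** (1) Let $a_\tau$ be the sum of $m/m^-_\tau$ over the steps at which the run takes $\tau$ from a monomial $m$. Let $a_{\rm in}=1$, and let $a_{\rm out}$ be the last monomial. The state equations hold. Lemma 4.2(2) and linearity solve the rulers. Therefore $\sum_ja_jg_j=0$, that is,
$$-w_0=\sum_{j\ne\mathrm{in}}a_j(y,z)\,g_j\in C_\infty .$$

(2) Take a certificate of depth $N$. Evaluating at $w=0$ and $y_i=z_i=\frac12$ shows that every product in it has a factor $g_j$. The part of the certificate that is linear in $w$ therefore reads
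$$-w_0=\sum_jb_jg_j .$$
Each $b_j$ is a non-negative combination of products of fewer than $N$ factors $y_i$, $z_i$, $1-y_i$, $1-z_i$.

Put $\omega=\prod_i(1-y_i)^{-N}(1-z_i)^{-N}$. Multiplication by $\omega$ turns each such product into a power series with non-negative coefficients. So $a_{\rm in}=\omega(1+b_{\rm in})$ and $a_j=\omega b_j$ for the other $j$ solve the network, with $a_{\rm in}(0)>0$.

Call a configuration $(S,m)$ *fed* if $m$ occurs on the left side of the equation for $S$. The initial configuration is fed. Suppose a run has reached a fed configuration $(S,m)$ with $S$ not accepting. Then $m/m_\tau^-$ occurs in $a_\tau$ for some edge $\tau$ leaving $S$. If $\tau$ is a test, it is enabled by Lemma 4.2(1), because $m$ has level at most $B$. Taking $\tau$ leads to another fed configuration. Runs are finite, so this process reaches the accepting state.

Suppose this run takes a $k$-test $\tau$ at the monomial $m$. Then $m$ occurs in $\omega b_\tau$. It comes from a product in $b_\tau$ whose monomial factor $m_0$ divides $m$ and has degree less than $N$. There is no cancellation, so $m_0$ also occurs in $a_\tau$. Its level is at most $B$, so $y_k^{B_k}$ divides $m_0$ by Lemma 4.2(1). Hence $N>B_k$. ∎

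**Proof of Lemma 4.4.** The program first gives $y_0$, and then runs stages $i=0,\dots,k-1$. Stage $i$ gives $y_{i+1}$ and enters a state $Q_i$. It has the following edges, and it is left from $Q_i$.

| Edge | Effect |
|---|---|
| loop at $Q_i$ | $z_{i+1}\to y_{i+1}$ |
| $Q_i\to P_i$ | $y_i\to z_i$ |
| loop at $P_i$, made of two edges | $y_{i+1}\to z_{i+1}^2$ |
| $P_i\to Q_i$ | none |

The last stage leads to the accepting state, which has a loop $z_{k-1}\to y_{k-1}$.

Stage $i$ takes the edge $Q_i\to P_i$ at most $n_i$ times, where $n_i$ is the level of pair $i$. Each loop decreases an exponent. So all runs are finite.

Let $e$ and $e'$ be the exponents of $y_{i+1}$ and $z_{i+1}$. After $j$ uses of $Q_i\to P_i$, induction gives $e+e'\le2^j$ at $Q_i$ and $2e+e'\le2^j$ at $P_i$. Thus $n_{i+1}\le2^{n_i}$, and the program is tame. Running every loop and every stage to exhaustion gives the required run. ∎

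**Proof of Theorem 4.5.** Follow the program of Lemma 4.4 by one $k$-test into a new accepting state. Its network has $O(k)$ equations and unknowns. Apply both parts of Proposition 4.3. ∎

**Proof of Theorem 4.6.** Fix a problem in TOWER. Minsky's simulation [18] costs a fixed number of exponentials. From an input we can therefore compute, in elementary time, a number $k$ and a deterministic two-counter machine with the following properties. Started from zero, it halts, keeps its counters at most $B_{k-1}$, and accepts exactly if the input is a yes-instance.

Follow the program of Lemma 4.4 by a $k$-test, a $(k-1)$-test, and a copy of the machine. Accept when the machine accepts. Its counters are the exponents of $z_{k-1}$ and $z_k$. An increment is $y_j\to z_j$, a decrement is $z_j\to y_j$, and a zero test is a $j$-test.

After the two initial tests, pair $j$ equals $y_j^{B_j}$ for $j=k-1,k$. From then on, the only possible run is the machine's computation. The program is tame, and Proposition 4.3 shows that $-w_0$ is derivable exactly when the machine accepts. ∎

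**Proof of Corollary 4.7.** Add a fresh variable $v\ge0$ to the system of Theorem 4.5, and put $t=w_0v$. Then $v-t=(1-w_0)v\in C_2$ and $-t\in C_\infty$. Given a certificate for $b-t$ with $b$ constant, the coefficient of $v$ is a certificate for $-w_0$ of smaller depth. The claim about promotion follows from Lemma 3.3. ∎

## C Proofs for Section 5

**Proof of Lemma 5.2.** For each negative term of $f$, put into $h$ a monomial that moves a term of $g$ onto it. Include the monomial $1$, and make all coefficients large.

For the consequence, let $g$ be a witness for $M$. Suppose $a=f+f'$ is non-negative, with $f\in M$ and $f'\in\langle U(M)\rangle$. Outside $U(M)$, the vectors $f$ and $a$ agree. So some $f+hg\in M$ is non-negative and contains every term of $a$ outside $U(M)$. There can be no such term. ∎

**Proof of Lemma 5.3.** Let $F$ be the matrix of generators of $M$. By compactness, there is $H\ge1$ such that each $\xi\in\Delta$ has a real vector $c_\xi$ with
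$$\|c_\xi\|\le H,\qquad f_0(\xi)+F(\xi)c_\xi\ge1/H\ \text{ in every coordinate.}$$
By (F3), we may take $H$ elementary.

We average these vectors with Bernstein's weights [2]. Let $b_\beta(y)=\binom\nu\beta y^\beta$ for $|\beta|=\nu$, and put
$$g=f_0+F\sum_\beta b_\beta\,c_{\beta/\nu}\in f_0+M .$$
For $\xi\in\Delta$, the $b_\beta(\xi)$ form a multinomial distribution, and
$$\sum_\beta b_\beta(\xi)\,\|\beta/\nu-\xi\|\le\nu^{-1/2}.$$
The functions $f_0+Fc_{\beta/\nu}$ have a common elementary Lipschitz constant on $\Delta$, independent of $\nu$. So an elementary $\nu$ gives $g\ge1/(2H)$ on $\Delta$.

The degree and coefficients of $g$ are elementary. Homogenize with powers of $\sum y_i$ and apply (F4). If $f_0=0$ and $M$ is graded, both operations stay inside $M$. ∎

**Proof of Lemma 5.4.** We may assume that $n,D\ge1$ and that $\mathcal F$ is closed under negation. Let $\Lambda$ be the real span of its vectors $\delta$. Put $k=\dim\Lambda$ and $X=2nsD$. We show by induction on $k$ that $E$ can be chosen in $\Lambda\cap s^{-k}\mathbb Z^n$, with norms at most $X^{e^k}$. Here $e$ is a sufficiently large elementary function of $n$.

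Since $h_{E^0}(0)=0$, we have $(0,0)\in\mathcal C$. So for $k=0$ we take $E_i=\{0\}$.

Let $k\ge1$. Say that a shape *works* at $v$ if $(v,h_E(v))\in\mathcal C$. For shapes in $\Lambda$, this depends only on the projection of $v$ to $\Lambda$, up to positive scaling. It is therefore enough to treat unit vectors $v\in\Lambda$. Fix one, and let $\alpha^0=h_{E^0}(v)$.

*Step 1: a small representative.* We find $\mu_i\in\Lambda\cap s^{-1}\mathbb Z^n$, of norm at most $s^2D$, such that every form has the same sign at $(v,\langle v,\mu\rangle)$ as at $(v,\alpha^0)$. Here $\langle v,\mu\rangle=(\langle v,\mu_i\rangle)_i$.

Build a graph on $\{1,\dots,s\}$. Each form with $\langle v,\delta\rangle+\alpha^0_i-\alpha^0_j\ge0$ gives an edge $i\to j$, with label $\delta$ and length $\langle v,\delta\rangle$. The edge is *strict* if the inequality is. Let $\delta_*$ maximize $\langle v,\delta\rangle$ over $\mathcal F$; this maximum is positive. Add edges labeled $s\delta_*$ between all ordered pairs of distinct vertices.

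A simple cycle through an added edge has positive length. Summing the inequalities around the other cycles shows that all closed walks have non-negative length. Those through a strict edge have positive length.

Let $\delta(l,i)$ be the sum of the labels on a shortest simple path from $l$ to $i$, and put $\mu_i=\frac1s\sum_l\delta(l,i)$. For an edge $i\to j$ labeled $\delta$, we have
$$\langle v,\ \delta+\delta(l,i)-\delta(l,j)\rangle\ge0\quad\text{for every }l .$$
If the edge is strict, this is strict for $l=j$. Averaging over $l$ shows that non-negative forms stay non-negative and positive forms stay positive. As $\mathcal F=-\mathcal F$, all signs are preserved.

*Step 2: a shape that works near $v$.* Let $\mathcal C'$ consist of the $(u,\alpha')$ such that
$$(v+\varepsilon u,\ \langle v+\varepsilon u,\mu\rangle+\varepsilon\alpha')\in\mathcal C\quad\text{for all small }\varepsilon>0 .$$
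Forms that are non-zero at $(v,\alpha^0)$ keep their signs at this point. The others take the value $\varepsilon(\langle u,\delta'\rangle+\alpha'_i-\alpha'_j)$, where
$$\delta'=\delta+\mu_i-\mu_j\in\Lambda\cap v^\perp .$$
So $\mathcal C'$ is admissible for these new forms, whose vectors span a space of dimension less than $k$.

Let $E^1_i$ be the set of $v$-maximal points of $E^0_i$, translated by $-\mu_i$. For $\alpha'=h_{E^1}(u)$ and small $\varepsilon$, the signs above are those at $(v+\varepsilon u,h_{E^0}(v+\varepsilon u))$. Thus $\mathcal C'$ contains the graph of $h_{E^1}$.

Rescale by $s$ to make the $\delta'$ integral, and apply the induction hypothesis. We obtain a shape $E'$ for $\mathcal C'$ in $\Lambda\cap v^\perp\cap s^{-k}\mathbb Z^n$, with norms at most $X^{4e^{k-1}}$. Put $E^v_i=\mu_i+E'_i$. Since $E'$ is orthogonal to $v$,
$$h_{E^v}(v+u)=\langle v+u,\mu\rangle+h_{E'}(u).$$
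For all sufficiently small $u$, the signs at $(v+\varepsilon u,h_{E^v}(v+\varepsilon u))$ do not depend on $\varepsilon\in(0,1]$. So $E^v$ works on a neighborhood of $v$. Its norms are at most $D_1=s^2D+X^{4e^{k-1}}$.

*Step 3: gluing.* Only finitely many shapes $E^v$ occur. By compactness, there is $\eta\in(0,1]$ such that one of them works throughout any given closed $\eta$-ball in $\Lambda$ centered on the unit sphere.

The set where $E^v$ works is a Boolean combination of linear inequalities with integer coefficients at most $s^n(D+2D_1)$. By (F3), we may take $1/\eta$ to be at most a power of this number, with exponent elementary in $n$.

Put $R=4(nD+D_1)/\eta^2$. For each non-zero $\rho\in\Lambda\cap\mathbb Z^n$ with $\|\rho\|\le R$, choose one of these shapes, $E^{(\rho)}$, that works within distance $\eta$ of $\rho/\|\rho\|$. Define
$$E_i=\bigcup_\rho\,(\rho+E^{(\rho)}_i).$$
Let $u\in\Lambda$ be a unit vector. Every point of $\Lambda$ is within $nD$ of $\Lambda\cap\mathbb Z^n$, so some $\rho$ has $\langle u,\rho\rangle\ge R-2nD$. Any $\rho$ that attains a coordinate of $h_E(u)$ therefore has $\langle u,\rho\rangle\ge R-2nD-2D_1$. For such $\rho$,
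$$\bigl\|u-\rho/\|\rho\|\bigr\|^2\le4(nD+D_1)/R=\eta^2,$$
so $E^{(\rho)}$ works at $u$.

Adding the same constant to all $\alpha_i$ changes no form. Closure under maximum now shows that $E$ works at $u$. Its norms are at most $R+D_1\le X^{e^k}$. ∎

**Proof of Theorem 5.5.** Intersect $M$ with the free module on the coordinates that occur in $U(M)$. If there are none, $0$ is a witness. Otherwise we may assume that $M$ contains a *full* vector $g^0$, meaning a non-negative vector with no zero coordinate. We need a full vector of elementary degree.

*Step 1: a small shape.* Take $\mathcal B$ from (F2). Let $\mathcal C$ be the set of $(v,\alpha)$ for which the module generated by the $\mathrm{in}_{v,\alpha}(b)$ contains a full vector.

Equivalently, for each $i$ there is $g\in M$ such that $\mathrm{in}_{v,\alpha}(g)$ is non-negative and has non-zero $i$-th coordinate. One direction follows from (F2). For the other, split a full vector by weight. Each non-zero part has the form $\sum h_b\,\mathrm{in}_{v,\alpha}(b)$ with all summands of one weight, so it equals $\mathrm{in}_{v,\alpha}(\sum h_bb)$.

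By the first description, membership in $\mathcal C$ depends only on comparisons of weights within each $b\in\mathcal B$. These are signs of difference forms.

The second description gives closure under maximum. Let $\alpha''=\max(\alpha,\alpha')$, and suppose $\alpha''_i=\alpha_i$. If $g$ serves for $\alpha$ and $i$, then $\mathrm{in}_{v,\alpha''}(g)$ is $\mathrm{in}_{v,\alpha}(g)$ restricted to the coordinates where $\alpha''$ and $\alpha$ agree. So $g$ also serves for $\alpha''$ and $i$.

The supports of the coordinates of $g^0$ form a shape whose graph lies in $\mathcal C$. Lemma 5.4 gives a shape $E$ of elementary size such that:

$(*)$ For every $v$, the vectors $\mathrm{in}_{v,h_E(v)}(b)$, $b\in\mathcal B$, generate a module containing a full vector.

We may assume that $E$ is integral. Indeed, put $\kappa=s^n$, and replace $E$ by $\kappa E$ and each $b(z)$ by $b(z^\kappa)$. This preserves $(*)$. A full vector of the new module is $\sum_\rho z^\rho g_\rho(z^\kappa)$, with $\rho\in\{0,\dots,\kappa-1\}^n$ and $g_\rho\in M$. Then $\sum_\rho g_\rho$ is a full vector of $M$.

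*Step 2: passing to a simplex.* Let $D$ bound the norms of the points of $E$ and of the exponents in $\mathcal B$. Let $\Gamma$ be the set of lattice vectors of norm at most $4D$. Let $Q$ be the set of sums of subsets of $\Gamma$.

Introduce variables $t_q$ for $q\in Q$, and basis vectors $\epsilon_{m,i}$ for $m\in E_i$. With a fresh variable $\tau$, define a map $\pi$ by
$$t_q\mapsto\tau z^q,\qquad\epsilon_{m,i}\mapsto z^me_i .$$
The module $\widetilde M=\pi^{-1}(M[\tau])$ is graded and has elementary size. It suffices to verify the hypothesis of Lemma 5.3 for $\widetilde M$. Applying $\pi$ to the resulting vector and setting $\tau=1$ then gives a full vector of elementary degree.

Suppose the hypothesis fails at $\xi\in\Delta$. By Gordan's theorem, there is a non-zero $\lambda\ge0$ orthogonal to $g(\xi)$ for all $g\in\widetilde M$. Whenever $\pi(t^\beta)=\pi(t^{\beta'})$, the module contains $t^\beta-t^{\beta'}$ times each basis vector. Hence $\xi^\beta=\xi^{\beta'}$.

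Let $S=\{q:\xi_q>0\}$, and let $F$ be the smallest face of $\mathrm{conv}\,Q$ containing $S$. The barycenter of $S$ is in the relative interior of $F$. For any $q\in Q\cap F$, it is therefore a rational convex combination of points of $Q\cap F$ that involves $q$. The resulting binomial relation forces $\xi_q>0$. So $S=Q\cap F$.

The binomial relations also show that $\log\xi_q$ is an affine function of $q\in S$. Thus there is $a\in\mathbb R_{>0}^n$ with $\xi_q/\xi_{q'}=a^{q-q'}$ on $S$.

Choose $v$, possibly zero, whose set of maximizers on $\mathrm{conv}\,Q$ is $F$. Let $q_0$ be the sum of all $\gamma\in\Gamma$ with $\langle v,\gamma\rangle>0$. Then $q_0\in S$. For $\gamma\in\Gamma$ with $\langle v,\gamma\rangle\le0$, we have $q_0+\gamma\in Q$, and
$$\xi_{q_0+\gamma}/\xi_{q_0}=\begin{cases}a^\gamma&\text{if }\langle v,\gamma\rangle=0,\\0&\text{if }\langle v,\gamma\rangle<0.\end{cases}$$

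Pick a $v$-maximal point $m_i\in E_i$ for each $i$, and define
$$\Phi(g)=\sum_i\lambda_{m_i,i}\,a^{-m_i}g_i(a).$$
Let $b\in\mathcal B$. Multiply $b$ by a monomial so that one of its terms of greatest $(v,h_E(v))$-weight has the form $z^{m_i}e_i$. Then
$$b=\sum c_{\gamma,j}\,z^{m_j+\gamma}e_j,\qquad\gamma\in\Gamma,\quad\langle v,\gamma\rangle\le0,$$
and the initial part consists of the terms with $\langle v,\gamma\rangle=0$. The vector $\sum c_{\gamma,j}t_{q_0+\gamma}\epsilon_{m_j,j}$ lies in $\widetilde M$. Pairing its value at $\xi$ with $\lambda$ gives $\Phi(\mathrm{in}_{v,h_E(v)}(b))=0$.

The kernel of $\Phi$ is a submodule, so by $(*)$ it contains a full vector. Hence every $\lambda_{m_i,i}$ is zero. Finally, for each $m\in E_i$,
$$t_{q_0}\epsilon_{m,i}-t_{q_0+m-m_i}\epsilon_{m_i,i}\in\widetilde M .$$
This forces $\lambda_{m,i}=0$. So $\lambda=0$, a contradiction. ∎

**Proof of Theorem 5.6.** We use induction on $r$. The case $r=0$ is Theorem 5.5. Throughout, we identify terms that differ by a monomial in $z$.

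For each $j$, the module $M[y_j^{-1}]$ has the same generators and only $r-1$ non-inverted variables. Take its witness from the induction hypothesis. Multiply it by a power of $y_j$, bounded by (F1), to get a non-negative $g_j\in M$. Put $g'=\sum_jg_j$. Its degree is at most some $D\ge1$ that is elementary in $L$ and the bound for $r-1$.

Let $U'$ be the set of multiples of terms of $g'$. Let $V$ be the set of terms $\theta$ such that, for every $j$, some $y_j^l\theta$ lies in $U'$. By the choice of the $g_j$,
$$U'\subseteq U(M)\subseteq V .$$
If $\theta\in V$ has $y_j$-exponent at least $D$, then a term of $g'$ that divides $y_j^l\theta$ already divides $\theta$. So all $y$-exponents in $W=V\setminus U'$ are less than $D$. In particular, $W$ is finite.

Let $M'=M\cap\langle V\rangle$, and let $\overline M$ be its image in
$$\langle V\rangle/\langle U'\rangle\cong\mathbb R[z^{\pm1}]^W .$$
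As an $\mathbb R[z^{\pm1}]$-module, $\overline M$ is generated by the images of $y^\beta b$, where $b$ is a generator of $M'$ and all $\beta_j<D$. It therefore has size elementary in $L+D$.

Theorem 5.5 gives a witness for $\overline M$. By (F1), it lifts to some $f\in M'$ of degree elementary in $L+D$. The negative terms of $f$ lie in $U'$. Lemma 5.2 gives a non-negative $g=f+hg'\in M$ that contains the terms of $g'$ and agrees with $f$ on $W$.

Every non-negative element of $M$ lies in $M'$ and has a non-negative image in $\overline M$. So $g$ is a witness. The step from $r-1$ to $r$ has cost a fixed number of exponentials. ∎

## D Proofs for Section 6

**Proof of Lemma 6.1.** By (F1), the tuples $(h_\beta)$ that represent $f$ form a coset of size elementary in $L+D$. Apply Lemma 5.3. Since $\sum q_i=1$, the resulting forms also represent $f$. ∎

**Proof of Theorem 6.2.** Normalize the system, and introduce a variable $y_i$ for each inequality. The module
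$$M=\{(u,a)\in\mathbb R[y]^2:\ u(q)f\equiv a(q)\bmod I\}$$
has elementary size. Let $(u,a)$ be the witness given by Theorem 5.6. Write $a=\sum_{\beta\in\mathcal E}a_\beta y^\beta$ with all $a_\beta>0$.

Suppose $f\equiv a'(q)$ with $a'$ non-negative. Then $(1,a')\in M$. Hence $a'=\sum_{\beta\in\mathcal E}h_\beta y^\beta$ with non-negative $h_\beta$. For every real $\varepsilon$,
$$f=\varepsilon u(q)f+(1-\varepsilon u(q))f\equiv\sum_{\beta\in\mathcal E}\bigl(\varepsilon a_\beta+(1-\varepsilon u)h_\beta\bigr)(q)\,q^\beta .$$
For small $\varepsilon>0$, all these multipliers are positive on $\Delta$. Lemma 6.1 adds a fixed number of exponentials to the degree of the witness. ∎

**Proof of Corollary 6.3.** After reduction by a Gröbner basis of $I$, membership in $C_N$ is a linear program. It can be built and solved in time elementary in $L+N$. Combine this with Theorems 6.2 and 4.6. ∎

**Proof of Theorem 6.4.** Let $K=\{a\in\mathbb R[y]:a(q)\in I\}$. Let $g$ be its witness from Theorem 5.6, and let $J$ be the ideal generated by the terms of $g$.

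Suppose $f\equiv a(q)$ and $-f\equiv a'(q)$, with $a,a'$ non-negative. Then $a+a'\in K$, so $a\in J$. By (F1), $f$ has a preimage in $\mathbb R[y]$ of elementary degree, and this preimage lies in $K+J$. Applying (F1) again gives $f\equiv h(q)$, with $h\in J$ of degree elementary in $L+\deg g$. Lemma 5.2 makes each of $h$ and $-h$ non-negative by adding a multiple of $g\in K$.

This proves the depth bound, and hence membership in TOWER. Hardness follows from the proof of Theorem 4.6, where $w_0\ge0$ is an assumption. ∎

Theorem 6.5 needs two lemmas. We identify monomials with their exponents. We write $\beta_\sigma$ for the restriction of $\beta$ to an index set $\sigma$, and $\langle G\rangle$ for the ideal generated by the $y^\gamma$, $\gamma\in G$. For an ideal $K\subseteq\mathbb R[y]$, put $K_\sigma=K\cap\mathbb R[y_i:i\in\sigma]$. For a point $\xi$, put $\sigma(\xi)=\{i:\xi_i=0\}$.

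**Lemma D.1.** *Let $K$ be generated by polynomials of degree at most one. Let $\xi\in\Delta$ be a zero of $K$, and put $\sigma=\sigma(\xi)$. For $G\subseteq\mathbb N^\sigma$, let $O=U(K_\sigma+\langle G\rangle)$. Let $a$ be non-negative and congruent modulo $K+\langle G\rangle$ to a polynomial of degree at most $d$, where $d=-1$ means the zero polynomial.*

*If $\beta_\sigma\in O$ for every exponent $\beta$ of $a$ with $|\beta_\sigma|\le d$, then $\beta_\sigma\in O$ for every exponent $\beta$ of $a$.*

*Proof.* The ring $\mathbb R[y]/K$ is a polynomial ring. Grade it by taking $\xi$ as the origin. The $y_i$ with $i\in\sigma$ are linear forms, so $O$ generates a homogeneous ideal $J$. This ideal contains $\langle G\rangle$.

Suppose some $\beta_\sigma\notin O$, and let $e>d$ be the least degree of such a restriction. The degree-$e$ component of $a$ lies in $J$. Modulo $J$, this component equals
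$$a^*=\sum_{|\beta_\sigma|=e,\ \beta_\sigma\notin O}a_\beta\Bigl(\prod_{i\notin\sigma}\xi_i^{\beta_i}\Bigr)y^{\beta_\sigma}.$$
A subalgebra generated by linear forms is a retract of the polynomial ring. Hence $a^*\in K_\sigma+\langle O\rangle$. But $a^*$ is non-negative and has an exponent outside $O$, contradicting Lemma 5.2. ∎

**Lemma D.2.** *Let $K\subseteq\mathbb R[y_1,\dots,y_r]$ be generated by linear forms of size $L$. Let $G$ consist of exponents of degree at most $L$. Then the minimal elements of $O=U(K+\langle G\rangle)$ have entries elementary in $L$.*

*Proof.* Let $\Sigma$ be the family of sets $\sigma(\xi)$, for the zeros $\xi\in\Delta$ of $K$. These are proper subsets of the index set. Put $m_\sigma=\prod_{i\notin\sigma}y_i^L$.

The graded ideal $K+\langle m_\sigma:\sigma\in\Sigma\rangle$ has no zero in $\Delta$. By Lemma 5.3, it contains a form $h$ of elementary degree $\nu$ with all coefficients positive. Choose one $\nu$ that serves for $K$ and all its eliminations $K_\sigma$. We prove the bound $r\nu$ by induction on $r$. The case $r=0$ is trivial.

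Let $\beta\in O$, and let $\beta'$ be its componentwise truncation at $(r-1)\nu$. For $\sigma\in\Sigma$, put
$$O_\sigma=U\bigl(K_\sigma+\langle\gamma_\sigma:\gamma\in G\rangle\bigr).$$
Lemma D.1 with $d=-1$ gives $\beta_\sigma\in O_\sigma$. The induction hypothesis then gives $\beta'_\sigma\in O_\sigma$. Multiplying a non-negative relation containing $\beta'_\sigma$ by $m_\sigma$ gives a member of $K+\langle G\rangle$. So $y^{\beta'}m_\sigma\in O$.

It follows that $y^{\beta'}h\in K+\langle O\rangle$. By Lemma 5.2, $\beta'+\gamma\in O$ whenever $|\gamma|=\nu$. If $\beta$ is minimal, this forces $|\beta-\beta'|\le\nu$. ∎

**Proof of Theorem 6.5.** Normalize the system, and let $K=\{a\in\mathbb R[y]:a(q)\in I\}$. This ideal is generated in degree one and contains $1-\sum y_i$. By boundedness, each $x_j$ is an affine function of the $q_i$ modulo $I$. We may thus regard $f$ as a polynomial in $y$ of degree at most $L$, modulo $K$.

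Suppose $f$ is derivable. By Dickson's lemma and averaging, there is a certificate
$$f\equiv\sum_{\beta\in\mathcal E}c_\beta y^\beta,\qquad c_\beta>0,$$
such that every exponent of every certificate for $f$ dominates a member of $\mathcal E$.

For a zero $\xi\in\Delta$ of $K$, the ideal $K_{\sigma(\xi)}$ is generated by linear forms of elementary size. Let $H$ be one elementary bound from Lemma D.2 that covers all these ideals and all $G$ of degree at most $L$. Let $\mathcal E'$ consist of the componentwise truncations $\beta'=\min(\beta,H)$ for $\beta\in\mathcal E$. We check the hypothesis of Lemma 6.1 for $\mathcal E'$.

The certificate is already a representation over $\mathcal E'$. If $\xi\in\Delta$ is not a zero of $K$, adding members of $K$ to the multipliers makes them positive at $\xi$.

Now let $\xi$ be a zero of $K$. Put $\sigma=\sigma(\xi)$ and
$$G=\{\beta_\sigma:\beta\in\mathcal E,\ |\beta_\sigma|\le L\},\qquad O=U(K_\sigma+\langle G\rangle).$$
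By Lemma D.1, $\beta_\sigma\in O$ for all $\beta\in\mathcal E$. By Lemma D.2, $\beta'_\sigma\in O$ for all $\beta'\in\mathcal E'$. Take a non-negative $a\in K_\sigma+\langle G\rangle$ in which all the $\beta'_\sigma$ occur.

Let $m=\prod_{i\notin\sigma}y_i^l$, with $l\ge H$ large. Then $ma\equiv\sum_{\beta\in\mathcal E}k_\beta y^\beta$ modulo $K$, for some polynomials $k_\beta$. Hence
$$f\equiv\varepsilon\,ma+\sum_{\beta\in\mathcal E}(c_\beta-\varepsilon k_\beta)\,y^\beta .$$
For small $\varepsilon>0$, each $c_\beta-\varepsilon k_\beta$ is positive on $\Delta$. By (F4), it is congruent to a non-negative polynomial. So the terms of $ma$ occur in a certificate for $f$, and each of them dominates a member of $\mathcal E'$.

Regroup the displayed expression over $\mathcal E'$. Share each term $m\,y^\gamma$ equally among the $\beta'$ with $\beta'_\sigma=\gamma$, if there are any. Its quotient by $y^{\beta'}$ is a monomial that is positive at $\xi$. Attach every other summand to any $y^{\beta'}$ that divides its monomial; its contribution at $\xi$ is non-negative.

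All multipliers are now positive at $\xi$. Lemma 6.1 gives an elementary depth. ∎
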